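# Consistency of separable multilayer network models under deletion of layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The separable multilayer network models of Li and Stewart place a single-layer model on the union of the layers, a graph that depends on which relations were recorded. When the single-layer model is an exponential family, we determine exactly which of these models keep their form as layers are deleted. The sufficient statistics must count components of the set of non-edges, for a generalized notion of connectivity. On $N\ge5$ nodes, the Bernoulli random graph is the only model specified by counts of proper subgraphs that qualifies. Enlarging the edge–triangle model until it qualifies takes $(1+o(1))\,2^{\binom N2}/N!$ parameters, asymptotically one for each unlabeled graph. An exponential family that merely describes one of its layers needs at least $2^{\lfloor N/2\rfloor-3}$ parameters.

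## 1. Introduction

Statistical models for multilayer networks describe several relations observed on one population [8, 10]. The investigator chooses the relations. Lazega's study of a law firm [9] recorded co-work, advice and friendship, and another study of the same firm might have recorded two of the three. Two such studies should be able to use the same model without contradicting each other.

This requirement is delicate in the separable framework of Li and Stewart [10]. That framework puts a single-layer model, such as an exponential-family random graph model (ERGM), on the *basis network*, which is the union of the layers. A Markov random field then distributes each basis edge among the layers. Deleting a layer therefore changes the basis network itself. We ask which single-layer models can serve as the basis model whichever layers are kept.

Earlier work on related questions falls into two groups:

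1. **Projectivity under sampling of nodes.** Shalizi and Rinaldo [15] characterize the exponential families that are preserved, with the same parameter, when coordinates are dropped. Their criterion does not apply here, because deleting a layer removes edges at random and the parameter must be allowed to change.
2. **Families preserved by random operations.** Wiuf and Stumpf [18] study count distributions closed under binomial subsampling. Ycart [19] studies finite Markov processes whose laws stay in a one-parameter exponential family. Densities that factorize over connected components appear in spatial statistics [11], and Chin and Baddeley [3] show that such point processes are closed under superposition. The easy direction of our characterization is a discrete version of their observation.

To our knowledge, the multiparameter exponential families of dependent binary variables that are closed under thinning have not been classified. Our contributions are:

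1. A characterization of the separable models with an exponential-family basis that are consistent under deletion of layers. The statistics and the reference measure are arbitrary, and no symmetry is assumed.
2. Bounds on the number of parameters needed to:
   - (a) extend a standard ERGM to a consistent model, sharp up to a factor $1+o(1)$;
   - (b) describe a single layer when the basis is a Markov graph.

Section 2 states the problem and gives examples. Section 3 contains the characterization and Section 4 the dimension bounds. Section 5 applies the results to the Lazega network, and Section 6 concludes. Proofs are in the supplement.

## 2. Deleting layers from separable multilayer networks

Let $E$ be the set of the $m=\binom N2$ pairs of $N\ge3$ nodes. We index a graph $y\subseteq E$ by its set of **non-edges** $z=E\setminus y$, and write $z-e$ for $z\setminus\{e\}$. An exponential family on graphs is a set
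$$\mathcal G=\{g\propto \nu\, e^{h}: h\in V\},$$
where $\nu>0$ and $V$ is a linear space of functions containing the constants. Its dimension is $\dim\mathcal G=\dim V_0$, where $V_0$ consists of the functions in $V$ that vanish at $z=\emptyset$.

### 2.1 Layer-projective models

A separable network $X$ with $K$ layers is generated in two steps [10]. First, a basis network is drawn from some $g\in\mathcal G$. Second, each of its edges independently receives a nonzero vector $x\in\{0,1\}^K$ of layer memberships, with law
$$\pi_\theta(x)\propto\exp\Big(\sum_{1\le|S|\le H}\theta_S\prod_{k\in S}x_k\Big),\qquad x\neq0,$$
where $S$ ranges over sets of layers. Non-edges receive $x=0$. Let $\mathcal M(K,H,\mathcal G)$ be the resulting set of laws.

We call the model **layer-projective** if, under each of its laws and for each nonempty set $L$ of layers, the subnetwork $X^L$ has a law in $\mathcal M(|L|,H,\mathcal G)$. The parameters may depend on $L$.

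Let $T_rg$ be the law obtained by drawing a graph from $g$ and keeping each edge independently with probability $r$. With $q=1-r$,
$$(T_rg)(z)=r^{m-|z|}\sum_{A\subseteq z}q^{|z\setminus A|}g(A).\tag{1}$$
We call $\mathcal G$ **thinning-closed** if $T_r\mathcal G\subseteq\mathcal G$ for all $r\in(0,1)$.

**Proposition 1.** *Let $K\ge2$ and $1\le H\le K$.*

1. *The subnetwork $X^L$ has basis law $T_rg$, where $r=\pi_\theta(x_L\ne0)$. Its basis edges receive independent vectors with law $\pi_\theta(x_L=\cdot\mid x_L\neq0)$.*
2. *The model $\mathcal M(K,H,\mathcal G)$ is layer-projective if and only if $\mathcal G$ is thinning-closed and either $H=1$ or $H\ge K-2$.*

Proposition 1 settles the cross-layer part of the question. It remains to find the thinning-closed families.

### 2.2 Component families

A *building set* [12] is a collection $\mathcal B$ of nonempty subsets of $E$ that contains all singletons and the union of any two intersecting members. The *components* of $z\subseteq E$ are the maximal members of $\mathcal B$ contained in $z$. They partition $z$, and each member of $\mathcal B$ inside $z$ lies in one of them.

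Partition $\mathcal B$ into $d$ classes, called *types*, and let $n(z)\in\mathbb Z^d$ count the components of $z$ of each type. We call this a **component system** if any two sets $C,C'$ of the same type satisfy
$$\{n(C-e):e\in C\}=\{n(C'-e):e\in C'\}\quad\text{as multisets}.\tag{2}$$
In particular, $|C|=|C'|$. The associated **component family** consists of the laws
$$g(z)\propto\omega^{n(z)}=\prod_{\tau=1}^d\omega_\tau^{\,n_\tau(z)},\qquad\omega\in(0,\infty)^d .$$
It has dimension $d$, because $n(\emptyset)=0$ and $n$ takes every unit vector as a value.

### 2.3 Examples of component families

If $\mathcal B$ contains only singletons, edges are independent and pairs of the same type share an edge probability. Stochastic block models with known memberships are of this form.

For $N=4$, let $\mathcal B$ consist of the singletons, as one type, and the three perfect matchings, as another. This gives the ERGM that counts edges and pairs of disjoint edges.

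For any $N$, let $\mathcal B$ consist of the connected edge sets, with isomorphism classes as types. This family has one parameter for each connected graph on $2$ to $N$ nodes.

## 3. Characterization of layer-projective models

Let $s(z)\in\mathbb R^{\dim\mathcal G}$ be a sufficient statistic whose coordinates form a basis of $V_0$. The vectors $s(z-e)-s(z)$ are the usual change statistics for adding an edge.

**Lemma 1.** *Suppose that $T_r\mathcal G\subseteq\mathcal G$ for a single $r\in(0,1)$. Then:*

1. *$\mathcal G$ is thinning-closed.*
2. *$V$ contains $|z|$ and $\log\nu$, so that we may take $\nu=1$.*
3. *For every vector $v$, the function $a_v(z)=\#\{e\in z:s(z-e)-s(z)=v\}$ belongs to $V_0$.*

The third statement says that the histogram of the change statistics is a linear function of the sufficient statistic. This property forces a component structure.

**Theorem 1.** *An exponential family $\mathcal G$ is thinning-closed if and only if it is a component family. In that case $\mathcal G$ determines the component system, and $T_r$ replaces the weight $\omega_\tau$ by*
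$$r^{-|C|}\sum_{A\subseteq C}q^{|C\setminus A|}\,\omega^{n(A)},\tag{3}$$
*where $C$ is any set of type $\tau$. If $\mathcal G$ is not a component family, then for every $r\in(0,1)$ we have $T_rg\notin\mathcal G$ for Lebesgue-almost every value of the natural parameter.*

Together with Proposition 1, this answers our question: $\mathcal M(K,H,\mathcal G)$ is layer-projective exactly when $\mathcal G$ is a component family and $H=1$ or $H\ge K-2$. The next two corollaries show how restrictive this is.

**Corollary 1.** *Let $\mathcal G$ be thinning-closed, with sufficient statistics that are polynomials of degree at most $k$ in the edge variables. Then $E$ splits into blocks of at most $k$ pairs that are independent under every $g\in\mathcal G$.*

Interactions of bounded order thus force an extreme form of the local dependence studied in [13].

**Corollary 2.** *Let $N\ne4$, and let $\mathcal G$ be thinning-closed and mapped to itself by every relabeling of the nodes. Then one of the following holds:*

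1. *$\mathcal G$ is the Bernoulli random graph model.*
2. *$\mathcal G$ consists of all positive laws with independent edges.*
3. *$V$ contains the indicator of the empty graph, a polynomial of degree $\binom N2$.*

For $N\ge5$, degree counts, shared partner counts and counts of subgraphs other than $K_N$ all have degree less than $\binom N2$. An ERGM built from these terms is therefore thinning-closed only if it is the Bernoulli model. The $\beta$-model also fails, although its edges are independent.

## 4. Dimension of layer-projective extensions

One might hope to repair an ERGM by adding a few statistics. Under the following condition this is impossible.

**Assumption 1.** The law $g_0$ is positive and invariant under relabeling of the nodes. It gives different probabilities to $K_N$ minus two adjacent edges and to $K_N$ minus two disjoint edges.

For example, let $c_F(y)$ be the number of copies in $y$ of a graph $F$ on at most $N$ nodes, and consider
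$$g_\eta\propto\exp\big(\eta_1|y|+\eta_2\,c_F(y)\big).\tag{4}$$
Suppose $F$ has $a$ adjacent and $b$ disjoint pairs of edges. The fraction of the copies of $F$ in $K_N$ that contain two given edges is $a/(3\binom N3)$ if those edges are adjacent, and $b/(3\binom N4)$ otherwise. By inclusion–exclusion, Assumption 1 holds when $\eta_2\ne0$ and $(N-3)a\ne4b$. For large $N$, this covers every fixed $F$ with at least two edges.

**Theorem 2.** *There is a sequence $\epsilon_N\to0$ such that every thinning-closed exponential family containing a law that satisfies Assumption 1 has*
$$\dim\mathcal G\ \ge\ (1-\epsilon_N)\,\frac{2^{\binom N2}}{N!}.$$
*The bound is asymptotically attained by the family of all positive laws invariant under relabeling.*

One nonzero triangle coefficient, however small, thus forces almost as many parameters as there are unlabeled graphs. Finding the exact number is a graph reconstruction problem.

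**Corollary 3.** *Let $\kappa_N$ be the number of connected unlabeled graphs on $2$ to $N$ nodes. For $N\ge4$, the smallest thinning-closed exponential family containing the edge–two-star model has dimension at most $\kappa_N-1$. Equality holds for all $N\geq4$ if and only if no two non-isomorphic connected line graphs on at least three vertices have the same multiset of unlabeled vertex-deleted subgraphs.*

The last condition is the reconstruction conjecture within the class of line graphs. See Hemminger [6] for its relation to the edge reconstruction conjecture.

Theorem 2 requires the enlarged family to be thinning-closed itself. For the Markov graph statistics of Frank and Strauss [5], exponentially many parameters are needed even without that requirement.

**Theorem 3.** *Let $N\ge8$, fix $r\in(0,1)$, and let $F$ be a triangle or a $k$-star with $2\le k\le N-1$. Every exponential family that contains $T_rg_\eta$ for all $\eta$ in a nonempty open subset of $\mathbb R^2$ has dimension at least $2^{\lfloor N/2\rfloor-3}$.*

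## 5. Application

Li and Stewart [10] fit the Lazega network with $N=71$, $K=3$ and $H=2$. Since $H\ge K-2$, their cross-layer specification is consistent under deletion of layers. Their analysis leaves the basis law unspecified and is not affected by our negative results.

Their estimates give retention probabilities $r\approx0.73$, $0.34$ and $0.34$ for the co-worker, advice and friendship layers. Suppose the model were completed by an edge–triangle ERGM for the basis network, with the cross-layer parameters held at these estimates. By Theorem 1 and Corollary 2, for almost every $\eta$ none of the three layers would follow an edge–triangle ERGM. By Theorem 3, an exponential family describing one layer over an open set of values of $\eta$ would need at least $2^{32}$ parameters.

## 6. Discussion

With a standard ERGM as its basis, a separable model is a statement about one particular list of relations. Latent variable models behave differently. If edges are conditionally independent with probabilities $\rho\,W(U_i,U_j)$, deleting layers only rescales $\rho$.

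As with node sampling [14], failure of projectivity does not prevent likelihood inference, since the omitted layers can be treated as missing data. The basis network is then latent, however, and its observability is a main attraction of the separable framework.

Our results concern exact membership in a full exponential family. They do not address curved families or the quality of approximations. We also do not know whether the bound in Theorem 3 can be raised to that of Theorem 2.

---

# Supplement

Throughout, we use two elementary facts. A positive law $g$ belongs to $\mathcal G$ if and only if $\log(g/\nu)\in V$. The space $V$ is closed under limits.

## Appendix A. Proof of Proposition 1

Each basis edge independently has $x_L\ne0$ with probability $r$. Given which edges do, their vectors $x_L$ are independent with the stated conditional law, which we call $\pi_L$. This proves the first claim.

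The law of $X^L$ determines both $T_rg$ and $\pi_L$. The model is therefore layer-projective exactly when $T_rg\in\mathcal G$ and $\pi_L$ has order at most $H$, for all $g$, $\theta$ and $L$. Take $L=\{1\}$ and vary $\theta_1$, with all other parameters zero. This yields every $r\in(0,1)$, so the first requirement says that $\mathcal G$ is thinning-closed. For the second there are three cases.

If $H=1$, then $\pi_\theta$ is a product law conditioned to be nonzero, and so is $\pi_L$.

If $H\ge K-2$ and $|L|<K$, then $H\ge|L|-1$. The product $\prod_{k\in L}(1-x_k)$ vanishes on nonzero vectors, so the top monomial is a combination of lower ones there. Hence every function on the nonzero vectors, including $\log\pi_L$, is a polynomial of degree at most $|L|-1$.

If $2\le H\le K-3$, take $\theta_{\{K\}}=\alpha$, $\theta_{\{k,K\}}=1$ for $k<K$, and all other parameters zero. For $L=\{1,\dots,K-1\}$ we get $\pi_L(x)\propto1+e^{\alpha+|x|}$. Consider the subcube on which $x_1=1$, the coordinates $x_2,\dots,x_{H+2}$ are free, and the rest are zero. A polynomial of degree at most $H$ has alternating sum zero over this subcube. For $\log\pi_L$ the sum is
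$$\sum_{j=0}^{H+1}(-1)^{H+1-j}\binom{H+1}j\log(1+e^{\alpha+1+j})=e^{\alpha+1}(e-1)^{H+1}+O(e^{2\alpha})$$
as $\alpha\to-\infty$, which is eventually nonzero. ∎

## Appendix B. Proof of Lemma 1

*Part 1.* Fix $g\in\mathcal G$ and $c\in V^\perp$, and put
$$\phi(t)=\sum_zc(z)\log\frac{(T_tg)(z)}{\nu(z)},\qquad 0<t\le1.$$
Since $T_{r^k}=(T_r)^k$, the function $\phi$ vanishes at $1,r,r^2,\dots$. By (1), $\phi'$ is rational, and by Rolle's theorem it has infinitely many zeros. Thus $\phi\equiv0$ for every $c$, and $T_tg\in\mathcal G$.

*Part 2.* By (1), $\log(T_tg/\nu)/\log t\to m-|z|$ as $t\to0$, so $|z|\in V$. The laws $g_\gamma\propto g\,e^{-\gamma|z|}$ therefore lie in $\mathcal G$. As $\gamma\to\infty$ they converge to the point mass at the complete graph, so $T_{1/2}\,g_\gamma$ converges to the uniform law. Hence $\log\nu\in V$.

*Part 3.* Apply (1) to $g\propto e^{\langle\eta,s\rangle}$. By parts 1 and 2, the function
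$$z\mapsto\log\sum_{A\subseteq z}q^{|z\setminus A|}e^{\langle\eta,s(A)\rangle}$$
lies in $V_0$ for all $q\in[0,1)$ and all $\eta$. So does its derivative at $q=0$, which is $\sum_va_v(z)e^{\langle\eta,v\rangle}$. For $c\in V_0^\perp$ we obtain $\sum_v\langle c,a_v\rangle e^{\langle\eta,v\rangle}=0$ for all $\eta$. Distinct exponentials are linearly independent, so each $a_v\in V_0$. ∎

The splitting by characters in part 3 is borrowed from the theory of automorphisms of toric varieties [4]. We use no result from that theory.

## Appendix C. Proof of Theorem 1

### C.1 Component families are thinning-closed

Put $P_z(q)=\sum_{A\subseteq z}q^{|z\setminus A|}\omega^{n(A)}$. For $A\subseteq z$ we have $n(A)=\sum_Cn(A\cap C)$, where $C$ ranges over the components of $z$. Hence $P_z=\prod_CP_C$. If $C$ has type $\tau$, then
$$P_C(0)=\omega_\tau,\qquad P_C'=\sum_{e\in C}P_{C-e}.$$
By (2) and induction on $|C|$, the polynomial $P_C$ depends only on the type of $C$. By (1), $(T_rg)(z)\propto\prod_Cr^{-|C|}P_C(q)$. This proves closure and formula (3).

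### C.2 Thinning-closed families are component families

Let $\mathcal G$ be thinning-closed, and take $\nu=1$. Write the Möbius expansion $s(z)=\sum_{D\subseteq z}\hat s(D)$, in which $\hat s(\emptyset)=0$. Let $\mathcal B$ consist of the nonempty sets $C$ for which the hypergraph $\{D\subseteq C:\hat s(D)\ne0\}$ on the vertex set $C$ is connected. This is a building set containing every $D$ with $\hat s(D)\neq0$, and so
$$s(z)=\sum_{C\text{ component of }z}s(C).\tag{5}$$

Call the vectors $s(z-e)-s(z)$, for $e\in z$, the *moves* at $z$. By Lemma 1, there is a linear map $\Phi$ such that $\Phi(s(z))$ is the histogram $v\mapsto a_v(z)$ of these moves. Taking its first moment gives a linear map $M$ with
$$Ms(z)=\sum_{e\in z}\big(s(z-e)-s(z)\big).$$

**Claim.** *The distinct values of $s$ on $\mathcal B$ are linearly independent.*

Given the claim, define the types to be the level sets of $s$ on $\mathcal B$, with values $\sigma_\tau$. By (5), $s=\sum_\tau n_\tau\sigma_\tau$, and independence shows that the functions $n_\tau$ span $V_0$. Sets of the same type have the same histogram of moves, which gives (2). Thus $\mathcal G$ is a component family.

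We prove the claim by induction on size. Fix $b\ge1$, and suppose that the distinct values $\sigma_1,\dots,\sigma_k$ of $s$ on members of size less than $b$ are independent. Let $W$ be their span. Since $|z|$ is a linear function of $s(z)$, each $\sigma_i$ has a well-defined size $\beta_i<b$. For $|z|<b$, the coordinates of $s(z)$ in the basis $(\sigma_i)$ count the components of $z$ with each value.

**Step 1: the maps $\Phi$ and $M$ on $W$.** Every move in the support of $\Phi(\sigma_i)$ has the form
$$-\sigma_i+\big(\text{a nonnegative integer combination of the }\sigma_j\text{ with }\beta_j<\beta_i\big).\tag{6}$$
These supports are therefore nonempty, pairwise disjoint and contained in $W$. In particular, $\Phi$ is injective on $W$. Moreover, $M$ maps $W$ to itself and is triangular there, with diagonal entries $-\beta_i$. So $-b$ is not an eigenvalue of $M$ on $W$.

**Step 2: if $C\in\mathcal B$ and $|C|=b$, then $s(C)\notin W$.** Suppose instead that $s(C)=\sum_i\lambda_i\sigma_i$. The histogram of moves at $C$ is then $\sum_i\lambda_i\Phi(\sigma_i)$. By Step 1, all $\lambda_i\ge0$, and each move at $C$ has the form (6) for some $i$ with $\lambda_i>0$. Since $s(C)$ equals $s(C-e)$ minus such a move, the $\lambda_i$ are integers. Also $\sum_i\lambda_i\beta_i=b$, so $\sum_i\lambda_i\ge2$.

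Among the $\sigma_i$ with $\lambda_i>0$, let $\sigma_1$ have the largest size, and call that size $\beta$. By (6), the components of every $C-e$ have size at most $\beta$. Hence
$$|D|\le\beta\quad\text{for all }D\in\mathcal B\text{ with }D\subsetneq C.\tag{7}$$

Put $u=s(C)-\sigma_1$, a nonnegative integer combination of total size $b-\beta>0$. Choose $i$ such that $\sigma_i$ occurs in $u$, and choose $e\in C$ whose move lies in the support of $\Phi(\sigma_i)$. By (6), $\sigma_1$ has a positive coefficient in $s(C-e)$. So $C-e$ has a component $B$ with $s(B)=\sigma_1$. Let $R=C\setminus B$, so that $|R|=b-\beta$.

We first show that no proper subset $D\in\mathcal B$ of $C$ meets both $B$ and $R$. If one does, then $B\cup D\in\mathcal B$ has more than $\beta$ elements, so $B\cup D=C$ by (7). Thus $R\subsetneq D$ and $|R|<\beta$.

For $z\subsetneq C$, let $\Lambda(z)$ be the number of elements of $z$ that lie in components of size greater than $|R|$. Then $\Lambda(z)=\ell(s(z))$, where $\ell$ is the linear functional on $W$ with $\ell(\sigma_i)=\beta_i\mathbf 1\{\beta_i>|R|\}$. The vectors $u$ and $Mu$ involve only sizes at most $|R|$, so $\ell(u)=\ell(Mu)=0$. It follows that $\ell(s(C))=\ell(s(B))=\beta$ and $\ell(Ms(C))=\ell(Ms(B))$. That is,
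$$\sum_{e\in C}\big(\Lambda(C-e)-\beta\big)=\sum_{e\in B}\big(\Lambda(B-e)-\beta\big).\tag{8}$$
For $e\in R$ we have $B\subseteq C-e$, so $\Lambda(C-e)\ge\beta$. For $e\in B$ we have $\Lambda(C-e)\ge\Lambda(B-e)$. This inequality is strict if $e\notin D$, because the elements of $R$ are then counted as well. Such an $e$ exists since $D\ne C$, and this contradicts (8).

Consequently, $s(z)=s(z\cap B)+s(z\cap R)$ for all $z\subsetneq C$, and
$$\hat s(C)=s(C)-s(B)-s(R)\in W .$$
Each of the $b$ moves at $C$ equals the corresponding move at $B$ or at $R$, minus $\hat s(C)$. Summing gives $M\hat s(C)=-b\,\hat s(C)$, so $\hat s(C)=0$ by Step 1.

No subset of $C$ with a nonzero Möbius coefficient therefore meets both $B$ and $R$. This contradicts $C\in\mathcal B$.

**Step 3: independence.** Let $\sigma$ be the value of $s$ on a member of size $b$. The support of $\Phi(\sigma)$ lies in the coset $W-\sigma$, which is disjoint from $W$ by Step 2.

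Let $\sigma'$ be another such value, with $\sigma-\sigma'\in W$. Then $\Phi(\sigma-\sigma')$ is supported both in $W$ and in $W-\sigma$, so it vanishes. By Step 1, $\sigma=\sigma'$. Distinct values of size $b$ thus lie in distinct cosets.

It follows that the images under $\Phi$ of all distinct values of size at most $b$ have nonempty, pairwise disjoint supports. These values are therefore independent, which completes the induction.

### C.3 Uniqueness and generic failure

In a component family, a nonempty set $C$ lies outside $\mathcal B$ if and only if
$$C=A\sqcup A'\text{ for some nonempty }A,A'\text{ with }h(C)=h(A)+h(A')\text{ for all }h\in V_0.\tag{9}$$
Indeed, if $C\notin\mathcal B$, take $A$ to be one of its components. If $C\in\mathcal B$, the unit vector $n(C)$ cannot equal $n(A)+n(A')$. Further, two members have the same type exactly when every $h\in V_0$ agrees on them. So $\mathcal G$ determines the system.

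Finally, let $\mathcal G$ not be a component family, and fix $r$. By Lemma 1 and Section C.2, there is a $c\in V^\perp$ for which $\langle c,\log(T_rg/\nu)\rangle$ does not vanish identically on $\mathcal G$. This function is real analytic in the natural parameter, so its zero set is Lebesgue-null. ∎

## Appendix D. Proof of Corollaries 1 and 2

Take the components of $E$ as blocks. Since $n(z)=\sum_Cn(z\cap C)$, summed over the blocks, they are independent.

Let a block $C$ have type $\tau$. On subsets of $C$, the function $n_\tau$ equals $\mathbf 1\{z=C\}=\prod_{e\in C}(1-y_e)$. Fixing the other variables cannot raise the degree of $n_\tau$, so $|C|\le k$. This proves Corollary 1.

For Corollary 2, consider a partition of $E$ that is invariant under relabeling. If two adjacent pairs share a class, then any two adjacent pairs do, and there is only one class. The same holds for disjoint pairs when $N\ge5$, because two adjacent pairs are then both disjoint from a third. For $N=3$ there are no disjoint pairs. So for $N\ne4$, an invariant partition consists either of singletons or of one class.

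By uniqueness, the partition into blocks is invariant. If it has one class, then $E\in\mathcal B$ is alone in its type, and the corresponding statistic is $\mathbf 1\{y=\emptyset\}$. Otherwise $\mathcal B$ consists of singletons. The types then form an invariant partition of $E$, which gives case 1 or case 2. ∎

## Appendix E. Proof of Theorem 2 and Corollary 3

By Theorem 1, $\mathcal G$ is a component family, and $h=\log(g_0/g_0(\emptyset))$ belongs to $V_0$. In this appendix we view each $z$ as a graph in its own right. Write $z\approx z'$ if $n(z)=n(z')$, and call a quantity an *invariant* if it is constant on $\approx$-classes.

**Step 1: invariants.** If $z\approx z'$, then (2) gives a bijection $e\mapsto e'$ from $z$ to $z'$ with $z-e\approx z'-e'$. Iterating this and dividing by the number of deletion orders, we see that $z$ and $z'$ have equally many subsets in each class. This is Kelly's counting argument [7].

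The size $|z|$ is an invariant. By Assumption 1, so is the property of consisting of two adjacent edges. Hence the number of adjacent pairs of edges is an invariant.

For $k\ge4$, a set of $k$ pairwise adjacent edges is a star. The number of $k$-stars, $\sum_i\binom{\deg(i)}k$, is therefore an invariant for each $k\geq 4$. Solving this triangular system shows that the number $D_j$ of nodes of degree at least $j$ is an invariant for each $j\ge4$.

Deleting an edge lowers $D_j$ by the number of its endpoints of degree exactly $j$. The bijection above therefore gives:

(∗) For distinct $j,k\ge4$, the existence of an edge joining a node of degree $j$ to a node of degree $k$ is an invariant.

**Step 2: typical graphs.** Let $t=\lfloor3\log_2N\rfloor$, and take $N$ so large that $N/3>t+4$. Call $z$ *typical* if:

1. its largest degrees satisfy $d_1>\dots>d_t>d_{t+1}$, in which case we call the first $t$ nodes *hubs*;
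2. distinct non-hubs are adjacent to distinct sets of hubs;
3. it is connected and has minimum degree at least $N/3$.

A fraction $1-o(1)$ of all labeled graphs satisfies conditions 1 and 2, by Babai, Erdős and Selkow [1]; see also [2, Chapter 3]. The same holds for condition 3 by standard estimates. As in [1], label each hub by its rank, and each non-hub by the set of ranks of its adjacent hubs.

**Step 3: equivalent typical graphs are isomorphic.** Let $z\approx z'$ be typical. They have the same degree sequence, and by (∗) they have the same adjacencies between hubs.

Let $uv$ be an edge of $z$ between non-hubs. Form $w\subseteq z$ from all edges at hubs, the edge $uv$, and enough further edges at $u$ and $v$ to give them degrees $t+3$ and $t+4$. All other non-hubs have degree at most $t+2$ in $w$.

By Step 1, there is a $w'\subseteq z'$ with $w'\approx w$. It has exactly one node of each of the degrees $d_1,\dots,d_t,t+3,t+4$. By induction on $i$, its node of degree $d_i$ is the $i$th hub of $z'$. Thus $w'$ contains every edge of $z'$ at a hub.

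Let $u',v'$ be the nodes of degrees $t+3$ and $t+4$ in $w'$. They are non-hubs. By (∗) applied to $w$ and $w'$, they are adjacent and carry the same labels as $u$ and $v$.

Every non-hub has a non-hub neighbor, and the argument is symmetric in $z$ and $z'$. The two graphs therefore have the same set of labels and the same adjacencies between labels, so they are isomorphic.

**Step 4: counting types.** By Assumption 1, the quantity $h(\{e,f\})-h(\{e\})-h(\{f\})$ takes different values on adjacent and on disjoint pairs. It vanishes when $\{e,f\}\notin\mathcal B$. So $\mathcal B$ contains all adjacent pairs or all disjoint pairs.

A typical $z$ is connected, and any two of its edges are disjoint from a third. In either case, repeated unions show that $z\in\mathcal B$. By Step 3, each type contains at most $N!$ typical graphs. The number of types is therefore at least $(1-o(1))2^m/N!$, uniformly in $\mathcal G$.

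The family of all positive invariant laws is thinning-closed. Its dimension is one less than the number of unlabeled graphs, which is $(1+o(1))2^m/N!$ [2, Chapter 9]. This proves Theorem 2. ∎

**Proof of Corollary 3.** Thinning-closed families all admit $\nu=1$ and are preserved by intersection. So there is a smallest one, $\mathcal G^*$, containing the edge–two-star model. The statistics of that model span the same space as $1$, $|z|$ and the number of edges of the line graph of $z$.

Let $\mathcal G^\circ$ be the component family whose building set consists of the connected edge sets, with types given by the isomorphism class of the line graph. It contains the edge–two-star model, so $\mathcal G^*\subseteq\mathcal G^\circ$. By Whitney's theorem [17], the triangle and the 3-star are the only non-isomorphic connected graphs with isomorphic line graphs. Hence $\dim\mathcal G^\circ=\kappa_N-1$.

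By (9), the building set of $\mathcal G^*$ contains all adjacent pairs and no disconnected edge set. The two families thus share a building set, and the types of $\mathcal G^*$ are unions of types of $\mathcal G^\circ$.

Suppose that some types are merged, and take two merged types of minimum size. That size is at least three, since there is only one type of each smaller size. By (2) and minimality, the two line graphs have the same vertex-deleted subgraphs.

Conversely, suppose that two non-isomorphic connected line graphs on $k\ge3$ vertices have the same vertex-deleted subgraphs. They have equally many edges, since each edge survives $k-2$ deletions. For large $N$, both occur as types of $\mathcal G^\circ$. Merging these types preserves (2) and retains the edge–two-star model, so $\dim\mathcal G^*<\kappa_N-1$. ∎

## Appendix F. Proof of Theorem 3

Let the given family have reference measure $\nu$ and space $V$. By analyticity, $\log(T_rg_\eta/\nu)\in V$ for all $\eta\in\mathbb R^2$.

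**Step 1: reduction to matching polynomials.** Let $c$ be the number of copies of $F$ in $K_N$ through a given edge. For $A\subseteq E$,
$$c_F(E\setminus A)=c_F(E)-c|A|+u(A),\qquad u(A)=\sum_{F'}\max\{|F'\cap A|-1,\,0\},$$
where $F'$ ranges over the copies of $F$ in $K_N$. Two edges lie in a common copy exactly when they are adjacent. So $u(A)=0$ if and only if $A$ is a matching.

Put $\xi=e^{-\eta_1-c\eta_2}/q$ and $\zeta=e^{\eta_2}$, which together range over $(0,\infty)^2$. By (1), $V$ contains
$$z\mapsto|z|\log(q/r)-\log\nu(z)+\log\sum_{A\subseteq z}\xi^{|A|}\zeta^{u(A)}.$$
Letting $\xi\to0$ shows that the sum of the first two terms lies in $V$, so the last term does too. Letting $\zeta\to0$ then shows that $V_0$ contains $z\mapsto\log\mu_z(\xi)$ for every $\xi>0$, where
$$\mu_z(\xi)=\sum_{A\subseteq z\text{ a matching}}\xi^{|A|}.$$
Since row rank equals column rank, $\dim V_0$ is at least the dimension of the span of the functions $\xi\mapsto\log\mu_z(\xi)$.

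Let $\rho(z)$ be the smallest positive number with $\mu_z(-\rho(z))=0$, when one exists. Graphs with distinct values of $\rho$ give independent functions. To see this, differentiate a nontrivial linear relation to obtain an identity between rational functions. Among the graphs with nonzero coefficient, take the one with the least $\rho$. Its term is the only one with a pole at $-\rho$, which is impossible.

**Step 2: many distinct roots.** We use continued fractions for caterpillars, as in Shearer [16]. Let $J=\lfloor N/2\rfloor-3\ge1$. Take a path $v_0,\dots,v_J$ and attach $b_i$ leaves to $v_i$, where $b_0=5$ and $b_1,\dots,b_J\in\{0,1\}$. This graph has at most $2J+6\le N$ nodes.

Let $\mu_i$ be the matching polynomial of the part formed by $v_i,\dots,v_J$ and their leaves. Then
$$\mu_i(\xi)=(1+b_i\xi)\,\mu_{i+1}(\xi)+\xi\,\mu_{i+2}(\xi),\qquad\mu_{J+1}=1,\quad\mu_{J+2}=0 .$$
The ratios $f_i(p)=\mu_i(-p)/\mu_{i+1}(-p)$ satisfy
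$$f_J=1-b_Jp,\qquad f_i=1-b_ip-\frac p{f_{i+1}}\quad(i<J).$$
For $0\le p\le1/6$, downward induction gives $1/2<f_i\le1$ for all $i\ge1$. In particular, $\mu_1(-p)=f_1\cdots f_J>0$. Also $f_0(0)=1$ and $f_0(1/6)\le0$. So $\rho$ exists, lies in $(0,1/6]$, and satisfies $f_0(\rho)=0$.

At $p=\rho$ and for $i<J$,
$$\frac{1-f_i}\rho=b_i+\frac1{f_{i+1}}\in[\,b_i+1,\ b_i+2).$$
Thus $\rho$ and $f_i$ determine $b_i$ and $f_{i+1}$, and finally $b_J=(1-f_J)/\rho$. Starting from $f_0=0$, the root $\rho$ determines the whole sequence $b_1,\dots,b_J$. The $2^J$ caterpillars therefore have distinct values of $\rho$, and $\dim V_0\ge2^J$. ∎
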